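\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\CC}{\mathscr C}
\newcommand{\DD}{\mathscr D}
\newcommand{\GG}{\mathscr G}
\newcommand{\KK}{\mathscr K}
\newcommand{\NN}{\mathscr N}
\newcommand{\VV}{\mathscr V}
\newcommand{\LL}{\mathcal L}
\newcommand{\cl}{\overline{\mathscr C}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\sd}{\bigtriangleup}

\title{PAC learnability under finitely additive measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
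\maketitle

\begin{abstract}
We describe the concept classes that remain PAC learnable when the unknown distribution is only assumed to be finitely additive, the examples being drawn one after another in the sense of Dubins and Savage. In this model finite VC dimension is not sufficient: no rule learns the half-lines of $\mathbb R$. Uniform convergence is not necessary. The criterion is that the class has finite VC dimension and can be predicted online with finitely many mistakes. We prove it for every class on a domain of cardinality less than $\aleph_\omega$, and for every countable union of pointwise closed classes on any domain. The same criterion governs agnostic learning. If realizability is taken to mean that finite samples are almost surely consistent with the class, then no hypothesis on the class or the domain is needed: learning is possible exactly when the VC dimension is finite and there is no infinite Littlestone tree.
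\end{abstract}

\section{Introduction}

A suitably measurable concept class is distribution-free PAC learnable exactly when its VC dimension is finite, and in that case every consistent rule learns it \cite{VC,BEHW}. The words ``distribution-free'' refer here to countably additive distributions. This paper addresses the problem of describing the classes that stay learnable once countable additivity is dropped, that is, the classes learnable under all \emph{charges}. (A charge is a finitely additive probability defined on all subsets of the domain $\Omega$.)

Charges are the probabilities of de Finetti and of Dubins and Savage \cite{DS}. They include extensions of the asymptotic density on $\mathbb N$, and they raise no questions of measurability. Many classical limit theorems have been carried over to them \cite{PS,Kar,BR}. They have been combined with VC theory in economic models of learning \cite{AN}, and in model theory a uniform law of large numbers is known for the special charges called generically stable \cite{HPS}. How much inductive inference owes to countable additivity is also a long-standing concern of formal learning theory \cite{JK}. To our knowledge, however, the classes that are PAC learnable under charges have not been described.

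The classical answer does not survive. The half-lines $(-\infty,t]$, $t\in\mathbb R$, have VC dimension one, and yet we will see that no rule learns them under charges. On the other hand, the half-lines with rational endpoints are learnable, although their empirical measures do not converge uniformly and some consistent rules fail. These two classes have the same traces on every finite set. Any criterion must therefore look at infinite sets.

The missing condition comes from online learning. A \emph{predictor} assigns a subset of $\Omega$ to each finite sequence of labelled points, and uses this subset to guess the label of the next point. Call a class $\CC$ \emph{predictable} if there is a predictor that makes only finitely many mistakes on every infinite sequence labelled by a concept $C\in\CC$. No bound on the number of mistakes is required. Lu \cite{Lu}, who calls such classes consistent, has recently given an order-theoretic description of them.

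For classes that are \emph{closed} in the product topology of $2^\Omega$, the condition takes a combinatorial form. An \emph{infinite Littlestone tree} for $\CC$ \cite{BHMHY} is a family of points $x_s$, indexed by finite binary strings, such that for every string $s_1\ldots s_m$ some concept gives the label $s_j$ to $x_{s_1\ldots s_{j-1}}$ for all $j\le m$. We call a class \emph{$\sigma$-closed} if it is a countable union of closed classes.

\begin{theorem}\label{th:main}
Let $\CC$ be a concept class on a set $\Omega$. Suppose that $|\Omega|<\aleph_\omega$, or that $\CC$ is $\sigma$-closed. The following are equivalent.
\begin{enumerate}
\item $\CC$ is PAC learnable under all charges.
\item $\CC$ is agnostically PAC learnable under all charges.
\item $\VC(\CC)<\infty$ and $\CC$ is predictable.
\end{enumerate}
If $\CC$ is $\sigma$-closed or $\Omega$ is countable, one can add to the list:
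\begin{enumerate}
\item[4.] $\VC(\CC)<\infty$ and $\CC$ has only countably many traces on every countable set.
\end{enumerate}
If $\CC$ is closed, one can also add:
\begin{enumerate}
\item[5.] $\VC(\CC)<\infty$ and $\CC$ has no infinite Littlestone tree.
\end{enumerate}
Suppose the conditions hold, and let $d=\max\{1,\VC(\CC)\}$. The sample complexity in {\rm(1)} is
\begin{align}
&O\left(\frac{d\log(1/\e)+(k+1)\log(1/\delta)}{\e}\right)&&\text{if }|\Omega|\le\aleph_k,\label{eq:rate1}\\
&O\left(\frac{d^2\log(d/\e)+d\log(1/\delta)}{\e}\right)&&\text{if $\CC$ is $\sigma$-closed},\label{eq:rate2}
\end{align}
and in the second case the rule takes values in $\CC$. In {\rm(2)}, a further $O\big((d\log(1/\e)+\log(1/\delta))/\e^2\big)$ examples suffice.
\end{theorem}

In particular, a class on a countable domain is learnable if and only if it is countable and has finite VC dimension. If $2^{\aleph_0}<\aleph_\omega$, which is much weaker than the Continuum Hypothesis, the theorem covers all classes of subsets of $\mathbb R^m$. The implications (1)$\Rightarrow$(3)$\Rightarrow$(4) need no hypothesis. So halfspaces with real coefficients are not learnable, while those with rational coefficients are.

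There is a second established way to say that the data fit a class, which does not mention a target concept \cite{AHHM}. Call a charge on $\Omega\times\{0,1\}$ \emph{consistent with $\CC$} if, for every $n$, a sample of size $n$ agrees with some member of $\CC$ with probability one. With this notion the problem has a complete answer in ZFC.

\begin{theorem}\label{th:second}
For an arbitrary concept class $\CC$ on an arbitrary set, the following are equivalent.
\begin{enumerate}
\item The family of all charges consistent with $\CC$ is PAC learnable.
\item $\VC(\CC)<\infty$ and $\CC$ has no infinite Littlestone tree.
\end{enumerate}
\end{theorem}

For measurable classes, the absence of infinite Littlestone trees is known to characterize exponential universal learning rates \cite{BHMHY}. Thus, giving up countable additivity leaves exactly those classes that meet both the classical uniform criterion and the criterion for the fastest universal rate.

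The main obstacle is that a sample from a charge is not exchangeable. A hypothesis can be accurate on additional points inserted \emph{among} the training points and inaccurate on those drawn \emph{after} them. We overcome this in two ways. For closed classes, we let the target drift through a short chain of nearby concepts, and show that frequent failure would produce more traces than Sauer's lemma permits (Theorem \ref{th:scattered}). For general classes, we show that predictability turns a guarantee about inserted points into a guarantee about later ones (Lemma \ref{l:transfer}).

Section \ref{s:setting} fixes the model. Sections \ref{s:segments} and \ref{s:shortlists} reduce learning to the construction of a countable list of candidates. Section \ref{s:necessary} establishes necessity, the next two sections construct the lists, and Section \ref{s:proofs} assembles the proofs.

\section{The setting}\label{s:setting}

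The domain $\Omega$ is a non-empty set, and a concept class $\CC$ is a non-empty subset of the compact space $2^\Omega$. Its closure $\cl$ has the same traces on finite sets as $\CC$, hence the same VC dimension and the same Littlestone trees. Throughout, $d\geq1$ is an integer, $0<\e,\delta\le1/2$, and finite sets count as countable.

Every bounded function has an integral against a charge. An ultrafilter is the same thing as a $\{0,1\}$-valued charge. The charges on $\Omega$ form a compact set in the topology of setwise convergence. We write $d_\mu(C,D)=\mu(C\sd D)$.

An \emph{experiment} is a finite sequence of draws, each made according to a charge that may depend on the earlier outcomes. Following \cite{DS}, expectations are iterated integrals, with the last draw innermost. In particular, the law $\mu^n$ of a sample from $\mu$ is given by
\[
\int f\,d\mu^n=\int\!\cdots\!\int f(x_1,\ldots,x_n)\,d\mu(x_n)\cdots d\mu(x_1).
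\]
If $\mu$ extends a countably additive probability, then $\mu^n$ extends the usual product. In general the order of integration matters, and we will rely only on the following facts.
\begin{enumerate}
\item[(A)] The law of an experiment is a charge. A probability can be computed by fixing the outcomes of an initial segment of the draws and integrating over them last.
\item[(B)] Suppose that some draws affect neither the integrand nor the charges of the remaining draws. Then they can be deleted, the remaining draws keeping their order. Indeed, each deleted integration is applied to a constant.
\item[(C)] Given a finite partition of $\Omega$, the cells containing $x_1,\ldots,x_n$ are i.i.d.\ in the ordinary sense. Hence the classical bounds for a fixed \emph{finite} class hold under $\mu^n$.
\end{enumerate}

A \emph{learning rule} $\LL$ is an arbitrary map from labelled samples to subsets of $\Omega$. The class $\CC$ is \emph{PAC learnable under all charges} if for all $\e,\delta$ there are $n$ and $\LL$ such that
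\[
\mu^n\{\sigma: d_\mu(\LL(\sigma,C\cap\sigma),C)>\e\}\le\delta
\]
for every charge $\mu$ and every $C\in\CC$.

For a charge $\nu$ on $\Omega\times\{0,1\}$, put $\er_\nu(D)=\nu\{(x,y):\chi_D(x)\ne y\}$. \emph{Agnostic} learnability asks instead that
\[
\nu^n\Big\{s:\er_\nu(\LL(s))>\inf_{C\in\CC}\er_\nu(C)+\e\Big\}\le\delta
\]
for every $\nu$. A family of charges $\nu$ is \emph{PAC learnable} if, with the same quantifiers, $\nu^n\{s:\er_\nu(\LL(s))>\e\}\le\delta$ for every member of the family.

We use three classical results, all found in \cite{BEHW}. First, a class of infinite VC dimension is not PAC learnable even under finitely supported probabilities. Second, a class of VC dimension $\le d$ has at most $(en/d)^d$ traces on $n\ge d$ points (Sauer's lemma). Third, let $C$ belong to a finite class of VC dimension $\le d$, and let $n\ge\max\{d,8/\e\}$. Then the probability that some member of the class agrees with $C$ on an i.i.d.\ sample of size $n$, while lying at distance $>\e$ from $C$, is at most
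\begin{equation}\label{eq:classical}
2(2en/d)^d\,2^{-\e n/2}.
\end{equation}

Finally, a space is \emph{scattered} if each of its non-empty subsets has a relatively isolated point. The next lemma is standard; its last assertion is due to Rudin \cite{Rudin}.

\begin{lemma}\label{l:radon}
Let $\KK\subseteq2^\Omega$ be closed, and let $\pi$ be a finite, non-negative, finitely additive measure on all subsets of $\KK$. There is a Radon measure $\hat\pi$ on $\KK$ that agrees with $\pi$ on clopen sets and satisfies $\hat\pi(O)\le\pi(O)$ for all open sets $O$. If $\KK$ is scattered, then $\hat\pi$ is concentrated on a countable set.
\end{lemma}

\begin{proof}
Apply the Riesz theorem to the functional $f\mapsto\int f\,d\pi$ on continuous functions. Every compact subset of $O$ lies in a clopen subset of $O$, so the inequality follows from inner regularity. Now let $\KK$ be scattered, and subtract from $\hat\pi$ all its point masses. If the remainder were non-zero, an isolated point of its support would carry positive mass.
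\end{proof}

\section{Initial segments revisited}\label{s:segments}

Under the Continuum Hypothesis, the initial segments of a well-ordered continuum violate the uniform law of large numbers \cite{DD} and defeat a consistent learning rule \cite{BEHW}. With charges, both phenomena already occur on the natural numbers.

\begin{example}
Let $\CC$ consist of $\mathbb N$ and its finite initial segments, and let $\mu$ be a non-principal ultrafilter. We have $\mu^2\{x_1<x_2\}=1$, so the sample is not exchangeable. Every sample lies in a finite segment, which has empirical measure one and true measure zero. The rule returning the shortest consistent segment has error one on the target $\mathbb N$, whatever the sample size.
\end{example}

The class is nevertheless learnable. We use a device of Pestov \cite[Sections 3 and 4]{Pestov}: if a rule returns the first consistent concept in a well-ordering, then uniform convergence is needed only over the predecessors of the target. For a countable class there are finitely many of those.

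\begin{lemma}\label{l:countable}
Let $\GG=\{D_1,D_2,\ldots\}$ be a countable class of VC dimension $\le d$, and let $n\ge\max\{d,8/\e\}$. For $\sigma\in\Omega^n$, let $\NN(\sigma)$ consist of the first member of $\GG$ with each trace on $\sigma$. Then $|\NN(\sigma)|\le(en/d)^d$. For every charge $\mu$ and every $D\in\GG$, the probability that no member of $\NN(\sigma)$ is within $\e$ of $D$ is bounded by \eqref{eq:classical}.
\end{lemma}

\begin{proof}
The first claim is Sauer's lemma. If $D=D_j$, then the member of $\NN(\sigma)$ that agrees with $D$ on $\sigma$ belongs to $\{D_1,\ldots,D_j\}$. By (C), the bound \eqref{eq:classical} applies to this finite class, and it does not depend on $j$.
\end{proof}

\section{Learnability from countable shortlists}\label{s:shortlists}

The countable class in Lemma \ref{l:countable} may itself be chosen with the help of earlier examples.

\begin{definition}
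An \emph{$(\e,\delta)$-shortlist on $n$ points} for $\CC$ assigns to each $\sigma\in\Omega^n$ a non-empty countable class $\DD(\sigma)\subseteq\cl$, in such a way that for every charge $\mu$ and every $C\in\CC$,
\[
\mu^n\{\sigma: d_\mu(C,D)>\e\text{ for all }D\in\DD(\sigma)\}\le\delta.
\]
\end{definition}

This is a countable version of the non-uniform covers of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}. The last step of the next proof is their reduction.

\begin{lemma}\label{l:reduction}
Suppose that $\VC(\CC)\le d$ and that $\CC$ has an $(\e,\delta)$-shortlist on $n$ points. Put $q=d\log(1/\e)+\log(1/\delta)$. There is a rule using $n+O(q/\e)$ examples which, for every charge and every target in $\CC$, has error at most $4\e$ with probability at least $1-3\delta$. With $n+O(q/\e^2)$ examples, the same holds for the agnostic excess error. Both rules take values in $\bigcup_\sigma\DD(\sigma)$.
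\end{lemma}

\begin{proof}
Split the sample into three consecutive parts $\sigma_1,\sigma_2,\sigma_3$, the first of length $n$. Apply Lemma \ref{l:countable} to the class $\DD(\sigma_1)$ and the points of $\sigma_2$. A length $O(q/\e)$ makes \eqref{eq:classical} at most $\delta$, and gives a finite class $\NN$ with $\log|\NN|=O(q)$. By (A), for each $C\in\CC$ this class contains a set within $2\e$ of $C$ with probability at least $1-2\delta$. No labels have been used so far.

Return a member of $\NN$ with the fewest errors on $\sigma_3$. Once $\sigma_1$ and $\sigma_2$ are fixed, $\NN$ is a fixed finite class, so (C) applies.

In the realizable case, take $\sigma_3$ of length $O(q/\e)$. By the Chernoff bounds, with probability at least $1-\delta$, every member of $\NN$ with error $\le2\e$ has empirical error $\le3\e$, and every member with error $>4\e$ has empirical error $>3\e$.

In the agnostic case, choose $C\in\CC$ whose error is within $\e$ of the infimum, and let $\mu$ be the marginal of $\nu$. Take $\sigma_3$ of length $O(q/\e^2)$. By Hoeffding's inequality, with probability at least $1-\delta$ all errors in $\NN$ are estimated to within $\e/2$. The excess error is then at most $\e+2\e+\e$.
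\end{proof}

\section{Predictability as a necessary condition}\label{s:necessary}

We first restate predictability without reference to time. Let $\Phi$ assign a countable family $\Phi(T)\subseteq2^\Omega$ to each finite $T\subseteq\Omega$. For $Z\subseteq\Omega$, put
\[
\Phi[Z]=\bigcup\{\Phi(T):T\subseteq Z\text{ finite}\}.
\]
This family is countable whenever $Z$ is. Call $\Phi$ a \emph{reconstruction map} for $\CC$ if, for every $C\in\CC$ and every $Z\subseteq\Omega$, some member of $\Phi[Z]$ agrees with $C$ on all of $Z$.

The first two implications below are the locking argument of \cite{BB} and the enumeration argument of \cite{Gold}.

\begin{lemma}\label{l:phi}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\CC$ is predictable.
\item[(b)] $\CC$ has a reconstruction map.
\item[(c)] $\CC$ has a reconstruction map with $\Phi(T)\subseteq\cl$ for all $T$.
\end{enumerate}
In particular, a predictable class has countably many traces on every countable set.
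\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $\Phi(T)$ consist of the outputs of the predictor on all finite labelled sequences from $T$. Given $C$ and $Z$, keep presenting a point of $Z$ at which the current output differs from $C$. The process must stop, and the last output agrees with $C$ on $Z$.

(b)$\Rightarrow$(a). Having seen $x_1,\ldots,x_s$, fix an enumeration $D_{s,1},D_{s,2},\ldots$ of $\Phi[\{x_1,\ldots,x_s\}]$. Order all pairs $(s,j)$ in type $\omega$. After $t$ examples, use the first $D_{s,j}$ with $s\le t$ that agrees with the labels seen so far. Applying (b) to the set of all terms of the sequence, we find a pair $(s,j)$ that is never contradicted. After time $s$, every mistake permanently eliminates one of its finitely many predecessors.

(b)$\Rightarrow$(c). For each $D\notin\cl$, choose a finite set $W(D)$ on which no concept agrees with $D$. Let $Z^*$ be the smallest superset of $Z$ containing $W(D)$ for all $D\in\Phi[Z^*]\setminus\cl$. It is obtained in $\omega$ steps, it is countable when $Z$ is finite, and it is the directed union of the sets $T^*$ over finite $T\subseteq Z$. Put $\Phi'(T)=\Phi[T^*]\cap\cl$.

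Given $C$ and $Z$, take $D\in\Phi[Z^*]$ that agrees with $C$ on $Z^*$. If $D\notin\cl$, then $W(D)\subseteq Z^*$, contrary to the choice of $W(D)$. Hence $D\in\Phi'[Z]$.

The implication (c)$\Rightarrow$(b) is trivial, and the last assertion follows from (b).
\end{proof}

Even a very weak form of learning forces predictability. We use the minimax argument by which Moran and Yehudayoff \cite{MY} compress finite samples. Since the set of charges is compact, it extends to infinite samples.

\begin{theorem}\label{th:necessary}
Let $\LL$ be a learning rule. Suppose that for every charge $\mu$ and every $C\in\CC$ there is an $n$ with
\[
\mu^n\{\sigma:d_\mu(\LL(\sigma,C\cap\sigma),C)<1/2\}>0.
\]
Then $\CC$ is predictable.
\end{theorem}

\begin{proof}
Let $\Phi(T)$ consist of $\emptyset$ and the majority votes of all finite lists, with repetitions allowed, of outputs of $\LL$ on labelled samples from $T$. This family is countable.

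Suppose that for some $C\in\CC$ and some $Z$, necessarily non-empty, no member of $\Phi[Z]$ agrees with $C$ on $Z$. Let $D_1,\ldots,D_m$ be outputs of $\LL$ on samples from $Z$ labelled by $C$. For every rational probability vector $w$,
\[
\max_{z\in Z}\ \sum_{i=1}^m w_i\,\chi_{D_i\sd C}(z)\ge\frac12,
\]
because otherwise the vote with weights $w$ would agree with $C$ on $Z$. Only finitely many vectors $(\chi_{D_i\sd C}(z))_{i\le m}$ occur, so the inequality extends to all probability vectors. The minimax theorem for finite games now gives a finitely supported probability $\mu$ on $Z$ with $d_\mu(D_i,C)\ge1/2$ for all $i$.

Thus the closed sets of charges
\[
\{\mu:\mu(Z)=1,\ d_\mu(\LL(\sigma,C\cap\sigma),C)\ge1/2\},\qquad\sigma\in\bigcup_nZ^n,
\]
have the finite intersection property. By compactness, some charge $\mu$ belongs to all of them. Since $\mu^n(Z^n)=1$ for every $n$, this contradicts the assumption. So $\Phi$ is a reconstruction map.
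\end{proof}

\begin{remark}
The proof only needs each sample to have countably many possible outputs. It therefore also applies to randomized rules that halt after finitely many coin tosses.
\end{remark}

\section{The closed case}

\begin{lemma}\label{l:trees}
For a closed class $\KK$, each of the following conditions implies the next.
\begin{enumerate}
\item[(i)] $\KK$ has countably many traces on every countable set.
\item[(ii)] $\KK$ has no infinite Littlestone tree.
\item[(iii)] $\KK$ is scattered.
\end{enumerate}
\end{lemma}

\begin{proof}
If there is an infinite Littlestone tree, then by compactness each of its infinite branches is realized by a member of $\KK$. This gives continuum many traces on the countable set of its nodes.

If $\KK$ is not scattered, take a non-empty subset without isolated points. Some $x\in\Omega$ splits it into two non-empty, relatively open parts. Neither part has isolated points, so repeating the step produces an infinite Littlestone tree.
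\end{proof}

Let $\KK$ be closed and scattered. Well-order it by repeatedly removing a point that is isolated in what remains, and denote the order by $\prec$. Each $D\in\KK$ has a neighbourhood in $\KK$ containing only $D$ and some of its predecessors. Hence
\begin{equation}\label{eq:open}
\{D\in\KK:D\preceq E\}\text{ is open in $\KK$ for every }E\in\KK.
\end{equation}
These sets are nested, so by compactness every non-empty closed subset of $\KK$ has a \emph{greatest} element. For $\sigma\in\Omega^n$, let $\VV(\sigma)$ consist of the greatest member of $\KK$ with each trace on $\sigma$.

\begin{theorem}\label{th:scattered}
Let $\KK$ be closed and scattered, with $\VC(\KK)\le d$, and let $n$ be a positive multiple of $2d$. For every charge $\mu$ and every $C\in\KK$,
\[
\mu^n\{\sigma:d_\mu(C,D)>\e\text{ for all }D\in\VV(\sigma)\}\le2(8en)^d\exp\left(-\frac{\e n}{4d}\right).
\]
\end{theorem}

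\begin{proof}
Put $r=2d$, $b=n/r$ and $\gamma=\e/r$. For each non-empty $G\subseteq\KK$, fix an ultrafilter $\xi_G$ on $G$ containing all the tails $\{D\in G:D\succeq E\}$, $E\in G$.

\medskip\noindent
\emph{Step 1: a drifting target.} The following experiment is used only in the analysis. Start with $U_0=C$ and $F_0=\KK$. For $i=1,\ldots,r$, draw a block $B_i$ according to $\mu^b$, put
\begin{align*}
F_i&=\{D\in F_{i-1}:D\text{ agrees with }U_{i-1}\text{ on }B_i\},\\
G_i&=\{D\in F_i:D\succeq U_{i-1},\ d_\mu(D,U_{i-1})\le\gamma\},
\end{align*}
and then draw $U_i\in G_i$ according to $\xi_{G_i}$. By induction $U_{i-1}\in G_i$, so the experiment is well defined. We have $U_0\preceq\cdots\preceq U_r$ and $d_\mu(C,U_r)\le\e$.

By (B), the concatenation $\sigma$ of the blocks has law $\mu^n$. The closed set $F_r$ consists of all members of $\KK$ with one particular trace on $\sigma$. So its greatest element $H$ belongs to $\VV(\sigma)$, and $H\succeq U_r$. Say that the experiment \emph{fails} if $H\succ U_r$, and let $p$ be the probability of failure. If it does not fail, then $d_\mu(C,H)\le\e$. It is therefore enough to bound $p$.

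\medskip\noindent
\emph{Step 2: an inserted block.} Fix $i$. Draw an additional block $B'$ according to $\mu^b$, after $B_i$ and before $U_i$, and let it have no influence on the other draws. We claim that
\begin{equation}\label{eq:ghost}
\Pr\{\text{failure, and $H$ agrees with $U_{i-1}$ on $B'$}\}\le p\,e^{-\gamma b}.
\end{equation}

Fix the outcomes up to and including $B_i$. For $A\subseteq F_i$, let $\pi(A)$ be the probability, over $U_i,B_{i+1},\ldots,U_r$, that the experiment fails and $H\in A$. This does not depend on $B'$. Let $\hat\pi$ be the countably supported measure on $F_i$ given by Lemma \ref{l:radon}.

For each $E\in G_i$ we have $U_i\succeq E$ with probability one, and failure implies $H\succ U_i$. Hence $\pi\{D:D\preceq E\}=0$. By \eqref{eq:open} and Lemma \ref{l:radon}, the same holds for $\hat\pi$. So every atom $D$ of $\hat\pi$ lies strictly above all members of $G_i$. In particular $D\succ U_{i-1}$ and $D\in F_i\setminus G_i$, which forces $d_\mu(D,U_{i-1})>\gamma$.

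For a fixed $B'$, the set $A(B')$ of members of $F_i$ agreeing with $U_{i-1}$ on $B'$ is clopen in $F_i$. Therefore
\[
\pi(A(B'))=\sum_D\hat\pi\{D\}\,\chi_{A(B')}(D).
\]
The series converges uniformly in $B'$, so it can be integrated term by term even against a charge:
\[
\int\pi(A(B'))\,d\mu^b(B')=\sum_D\hat\pi\{D\}\,\big(1-d_\mu(D,U_{i-1})\big)^b\le e^{-\gamma b}\,\pi(F_i).
\]
Integrating over the fixed outcomes gives \eqref{eq:ghost}.

\medskip\noindent
\emph{Step 3: counting traces.} Let $L\ge1$ be an integer, and write $[L]=\{1,\ldots,L\}$. We run $L^r$ copies of the experiment on a common array of blocks. Put $U_\emptyset=C$. At stage $i=1,\ldots,r$, first draw blocks $B_{i,1},\ldots,B_{i,L}$, in this order. Then, for each $a\in[L]^i$ in lexicographic order, draw $U_a$ as in Step 1, using the blocks $B_{1,a_1},\ldots,B_{i,a_i}$ and the sets $U_{a|j}$, $j<i$. Here $a|j$ is the initial segment of $a$ of length $j$.

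Each $a\in[L]^r$ determines a run, with final concept $H_a$. By (B), this run has the law described in Step 1. For $l>a_i$, the run together with $B_{i,l}$ has the law described in Step 2.

Call $a$ \emph{marked} if its run fails and, for all $i$ and all $l>a_i$, the concept $H_a$ differs from $U_{a|(i-1)}$ somewhere on $B_{i,l}$. By \eqref{eq:ghost}, each $a$ is marked with probability at least $p(1-rLe^{-\gamma b})$.

Let $a\ne a'$ both be marked, and let $i$ be the first place where they differ, say $a_i<a'_i$. The two runs share the set $U_{a|(i-1)}$. On the block $B_{i,a'_i}$, the concept $H_{a'}$ agrees with this set and $H_a$ does not. So the marked runs give pairwise distinct traces on the array, which has at most $rLb$ points. By Sauer's lemma, at most $(2eLb)^d$ runs are marked. Taking expectations,
\begin{equation}\label{eq:count}
L^{2d}\,p\,\big(1-2dLe^{-\gamma b}\big)\le(2eLb)^d.
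\end{equation}

If $e^{\gamma b}\ge4d$, choose $L=\lfloor e^{\gamma b}/(4d)\rfloor\ge e^{\gamma b}/(8d)$. This gives
\[
p\le2\big(16edb\,e^{-\gamma b}\big)^d=2(8en)^d e^{-\e n/(4d)}.
\]
If $e^{\gamma b}<4d$, the right-hand side exceeds one and there is nothing to prove.
\end{proof}

The count in Step 3 is akin to the one that bounds dp-rank by VC density in model theory, cf.\ \cite{ADHMS}.

\begin{corollary}\label{c:closed}
Let $\CC$ be a countable union of closed scattered classes, with $\VC(\CC)\le d$. Then $\CC$ has an $(\e,\delta)$-shortlist with $\DD(\sigma)\subseteq\CC$, on a number of points bounded by \eqref{eq:rate2}.
\end{corollary}

\begin{proof}
Let $\DD(\sigma)$ be the union of the finite sets $\VV(\sigma)$ over the countably many classes. Apply Theorem \ref{th:scattered} to one of the classes containing the target.
\end{proof}

A simpler form of the same count supplies the additional fact needed for Theorem \ref{th:second}.

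\begin{lemma}\label{l:consistent}
Let $\KK$ be closed and scattered, with $\VC(\KK)\le d$. If a charge $\nu$ is consistent with $\KK$, then $\inf_{D\in\KK}\er_\nu(D)=0$.
\end{lemma}

\begin{proof}
Suppose that $\er_\nu(D)>\gamma>0$ for all $D\in\KK$. For each labelled sample $s$, choose $H(s)\in\KK$, consistent with $s$ whenever possible. Let $r=2d$. Draw labelled blocks $B_{i,l}$, $i\le r$, $l\le L$, according to $\nu^b$ and in lexicographic order. For $a\in[L]^r$, put $H_a=H(B_{1,a_1},\ldots,B_{r,a_r})$. Call $a$ marked if $H_a$ is consistent with all its own blocks, and with no block $B_{i,l}$ such that $l>a_i$.

The first requirement holds with probability one. For the second, fix $B_{1,a_1},\ldots,B_{i,a_i}$, and let $\pi$ be the law of $H_a$ over its remaining blocks. Every atom of $\hat\pi$ has error greater than $\gamma$. The termwise integration of Step 2 shows that, for $l>a_i$, the concept $H_a$ is consistent with $B_{i,l}$ with probability at most $e^{-\gamma b}$.

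If $a,a'$ are marked and $a_i<a'_i$, then $H_a$ and $H_{a'}$ differ on $B_{i,a'_i}$. Hence \eqref{eq:count} holds with $p=1$. For $L=b^2$ and large $b$, that inequality is false.
\end{proof}

\section{The case of a domain smaller than $\aleph_\omega$}

The closure of a predictable class need not be scattered, so a different argument is required. The next lemma is its main step. On the right-hand side of the inequality, the point $x$ is drawn \emph{before} the random set $N$. On the left-hand side, the error is measured on a point drawn \emph{after} $N$.

\begin{lemma}\label{l:transfer}
Let $\Phi$ be a reconstruction map for $\CC$, let $C\in\CC$, and let $\mu$ be a charge on $\Omega$. For $N\subseteq\Omega$, put
\[
u(N)=\inf\{d_\mu(C,D):D\in\Phi[N]\}.
\]
Then every charge $\pi$ on the set $2^\Omega$ satisfies
\[
\int u(N)\,d\pi(N)\le\int\pi\{N:x\notin N\}\,d\mu(x).
\]
\end{lemma}

\begin{proof}
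Write $f(x)=\pi\{N:x\notin N\}$. We construct finitely supported probabilities $\mu_1,\mu_2,\ldots$ by recursion. Let $Z_s$ be the union of the supports of $\mu_1,\ldots,\mu_s$, with $Z_0=\emptyset$, and enumerate $\Phi[Z_s]$ as soon as $Z_s$ is known. At step $t$, take a finite partition of $\Omega$ with two properties:
\begin{itemize}
\item $f$ varies by at most $1/t$ on each cell;
\item $C\sd D$ is a union of cells whenever $D$ is among the first $t$ members of some $\Phi[Z_s]$, $s<t$.
\end{itemize}
Let $\mu_t$ place the $\mu$-mass of each cell at one of its points. With $Z=\bigcup_sZ_s$, we obtain
\[
\int f\,d\mu_t\to\int f\,d\mu,\qquad \mu_t(C\sd D)\to\mu(C\sd D)\quad\text{for all }D\in\Phi[Z].
\]

Let $N\subseteq\Omega$ be arbitrary. Some $D\in\Phi[N\cap Z]$ agrees with $C$ on $N\cap Z$. Every $\mu_t$ is supported in $Z$, so
\begin{equation}\label{eq:liminf}
u(N)\le\mu(C\sd D)=\lim_t\mu_t(C\sd D)\le\liminf_t\mu_t(\Omega\setminus N).
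\end{equation}

Each set $\{u<\alpha\}$ is open in $2^\Omega$, being a union of sets $\{N:T\subseteq N\}$ with $T$ finite. Lemma \ref{l:radon} gives $\pi\{u\ge\alpha\}\le\hat\pi\{u\ge\alpha\}$ for all $\alpha$, whence $\int u\,d\pi\le\int u\,d\hat\pi$. The measure $\hat\pi$ is countably additive, so Fatou's lemma applies to \eqref{eq:liminf}:
\[
\int u\,d\hat\pi\le\liminf_t\int\mu_t(\Omega\setminus N)\,d\hat\pi(N)=\liminf_t\int f\,d\mu_t=\int f\,d\mu.
\]
The first equality holds because $\mu_t$ has finite support and the sets $\{N:x\notin N\}$ are clopen.
\end{proof}

It remains to build from the sample a countable set that is likely to contain an inserted point. The tool is Kuratowski's description of the alephs \cite{Kur}, which was brought into learning theory by Ben-David, Hrube\v s, Moran, Shpilka and Yehudayoff \cite{BHMSY}. We include the short proof.

\begin{lemma}\label{l:kuratowski}
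Let $|\Omega|\le\aleph_k$, where $k$ is finite. There is an inclusion-preserving map $N$ from finite to countable subsets of $\Omega$ such that every finite $T$ has a subset $T_0$ with $|T_0|\le k$ and $T\subseteq N(T_0)$.
\end{lemma}

\begin{proof}
For $k=0$, let $N(T)=\Omega$. For $k\ge1$, well-order $\Omega$ so that each segment $\Omega_y=\{x:x\le y\}$ has cardinality at most $\aleph_{k-1}$. Let $N_y$ be the map given by induction on $\Omega_y$, and put
\[
N(T)=\bigcup_{y\in T}N_y(T\cap\Omega_y).
\]
If $T$ is non-empty and $y=\max T$, then $T\subseteq N_y(T_1)$ for some $T_1\subseteq T$ of size at most $k-1$. Take $T_0=T_1\cup\{y\}$.
\end{proof}

\begin{theorem}\label{th:small}
A predictable class on a domain of cardinality at most $\aleph_k$ has an $(\e,\delta)$-shortlist on $\lceil2k/\e\rceil\,\lceil\log_2(1/\delta)\rceil$ points.
\end{theorem}

\begin{proof}
Take $\Phi$ as in Lemma \ref{l:phi}(c) and $N$ as in Lemma \ref{l:kuratowski}. We apply $N$ to a sequence by applying it to the set of its terms. Fix $\mu$ and $C$, let $u$ be as in Lemma \ref{l:transfer}, and put $m=\lceil2k/\e\rceil$.

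In any sequence $x_1,\ldots,x_{m+1}$, at most $k$ indices $j$ satisfy $x_j\notin N(\{x_i:i\ne j\})$. So for some $j$ this event has $\mu^{m+1}$-probability at most $k/(m+1)$.

For $\rho\in\Omega^{j-1}$, let $\pi_\rho$ be the law of $N(\rho\tau)$ when $\tau$ is drawn according to $\mu^{m+1-j}$. Applying Lemma \ref{l:transfer} to each $\pi_\rho$, we get
\begin{align*}
\int u(N(\sigma))\,d\mu^m(\sigma)&=\iint u\,d\pi_\rho\,d\mu^{j-1}(\rho)\\
&\le\iint\pi_\rho\{M:x\notin M\}\,d\mu(x)\,d\mu^{j-1}(\rho)\le\frac k{m+1}\le\frac\e2.
\end{align*}
Indeed, the last double integral is exactly the probability of the event for the index $j$.

By Markov's inequality, the countable class $\Phi[N(\sigma)]\subseteq\cl$ contains a set within $\e$ of $C$ with probability at least $1/2$. Take the union of these classes over $\lceil\log_2(1/\delta)\rceil$ consecutive blocks of length $m$. By (A), all the blocks fail with probability at most $\delta$.
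\end{proof}

\section{Proofs of the theorems from the Introduction}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main}}

\noindent
(2)$\Rightarrow$(1): apply the agnostic rule to the image of $\mu$ under $x\mapsto(x,\chi_C(x))$.

\smallskip\noindent
(1)$\Rightarrow$(3): the VC dimension is finite because finitely supported probabilities are charges. Predictability is Theorem \ref{th:necessary}.

\smallskip\noindent
(3)$\Rightarrow$(4): Lemma \ref{l:phi}. Up to this point no hypothesis on $\Omega$ or $\CC$ has been used.

\smallskip\noindent
(3)$\Rightarrow$(2) when $|\Omega|\le\aleph_k$: Theorem \ref{th:small} and Lemma \ref{l:reduction}.

\smallskip\noindent
(4)$\Rightarrow$(2) when $\CC$ is $\sigma$-closed: by Lemma \ref{l:trees}, every closed subclass is scattered, so Corollary \ref{c:closed} and Lemma \ref{l:reduction} apply. If $\Omega$ is countable, then (4) makes $\CC$ countable, hence $\sigma$-closed.

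\smallskip\noindent
(4)$\Rightarrow$(5)$\Rightarrow$(2) when $\CC$ is closed: Lemma \ref{l:trees}, followed by the same two results.

\smallskip
The sample bounds follow from Lemma \ref{l:reduction}, used with $\e/4$ and $\delta/3$. \qed

\subsection{Proof of Theorem \ref{th:second}}

\noindent
(1)$\Rightarrow$(2): for $C\in\cl$ and any charge $\mu$, the image of $\mu$ under $x\mapsto(x,\chi_C(x))$ is consistent with $\CC$. Hence the closed class $\cl$ is PAC learnable under all charges, and satisfies condition (5) of Theorem \ref{th:main}. So does its subclass $\CC$.

\smallskip\noindent
(2)$\Rightarrow$(1): the class $\cl$ also has finite VC dimension and no infinite Littlestone tree. It is scattered by Lemma \ref{l:trees}, and agnostically learnable by Theorem \ref{th:main}. By Lemma \ref{l:consistent}, under a consistent charge the excess error relative to $\cl$ is the error itself. \qed

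\subsection{Two examples}

For $\sigma$-closed classes, Theorem \ref{th:main} provides a rule with values in $\CC$, as well as the simpler criterion (4). Neither conclusion extends to all classes on a domain of cardinality $\aleph_1$.

\begin{example}
Let $\CC$ consist of the segments $[0,\alpha)$ of $\Omega=\omega_1$, $\alpha<\omega_1$. The closure $\CC\cup\{\Omega\}$ has VC dimension one and satisfies (4), so $\CC$ is learnable.

Now let $\LL$ be a rule with values in $\CC$. Closing off in $\omega$ steps, we find a limit ordinal $\alpha<\omega_1$ such that $\LL$ maps every labelled sample from $[0,\alpha)$ to a strictly shorter segment. Let $\mu$ be an ultrafilter on $[0,\alpha)$ containing all its tails. On the target $[0,\alpha)$, the rule has error one almost surely.
\end{example}

\begin{example}
Let $\Omega=\omega_1^{<\omega}$. For each limit ordinal $\alpha<\omega_1$, choose an increasing sequence of length $\omega$ cofinal in $\alpha$, and let $C_\alpha$ be the set of its finite initial segments. These sets are branches of a tree, so they form a class $\CC$ of VC dimension one. Every countable subset of $\Omega$ lies in some $\beta^{<\omega}$, $\beta<\omega_1$, on which $C_\alpha$ has a finite trace whenever $\alpha>\beta$. Thus (4) holds.

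Suppose that $\Phi$ is as in Lemma \ref{l:phi}(c). Members of $\cl$ are chains in the tree, hence countable. Closing off again, we find a limit $\alpha$ such that the ordinals occurring in each member of $\Phi[\alpha^{<\omega}]$ are bounded below $\alpha$. No such member agrees with $C_\alpha$ on $\alpha^{<\omega}$. So $\CC$ is not predictable, and therefore not learnable.
\end{example}

\section{Conclusion and open problems}

Countable additivity contributes something definite to the classical theorem on VC dimension. Without it, a learnable class must also be predictable with finitely many mistakes on worst-case sequences. In the settings of Theorem \ref{th:main}, this is the only additional requirement.

One case of the problem with a target concept is left open. Is every predictable class of finite VC dimension learnable under charges when $|\Omega|\ge\aleph_\omega$ and the class is not $\sigma$-closed? Necessity holds there, but our proof of sufficiency pays for each step down the scale of alephs. We do not know whether the dependence on $k$ in \eqref{eq:rate1} can be removed.

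It is also unknown whether the factor $d^2$ in \eqref{eq:rate2} is needed. It arises because the target drifts $2d$ times, so that each move can be allowed only an error $\e/(2d)$. On a domain of cardinality at most $\aleph_k$, with $k$ fixed, the bound \eqref{eq:rate1} shows that the classical linear dependence on $d$ is attainable.

\end{document}
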